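# The Memory Needed for Recursive Bayesian Classification of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits a recursive algorithm must store in order to follow the Bayesian posterior over Hidden Markov Models, when the source is stationary and ergodic but need not be one of the models. The models have $K\ge2$ states, $L\ge2$ symbols and probabilities bounded away from zero. The prior gives at least polynomial mass to every ball. Put $d=(K-1)(K+L-1)$.

For a fixed accuracy, $O((\log t)^{d+1})$ bits suffice on every sequence of $t$ observations. Now suppose that the best model is nondegenerate and unique up to relabelling, and that the normalized log-likelihood converges uniformly at a rate $t^{-1/\kappa(t)}\downarrow0$, where $\kappa\ge3$ is nondecreasing. Then $O(\kappa(t)^d\log t)$ bits suffice.

Our main result is that this is optimal for every such unbounded $\kappa$. We construct a source of this kind, arbitrarily close to a Hidden Markov Model, on which every algorithm with at most $c\,\kappa(t)^d\log t$ bits fails: almost surely, its total variation error has upper limit one. It follows that no memory of size $o((\log t)^{d+1})$ serves all stationary ergodic sources.

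## 1 Introduction

Symbols $y_1,y_2,\dots$ arrive one at a time from a stationary ergodic source. After each of them we want the posterior probabilities of an infinite family of Hidden Markov Models (HMM's), without returning to old data. How much of the past must be remembered?

We answer this for the family of all HMM's with $K\ge2$ states, $L\ge2$ symbols and fixed positive lower bounds on their probabilities. The prior, countable or continuous, is assumed to give at least polynomial mass to every ball. With $d=(K-1)(K+L-1)$, our results are as follows.

1. We give an algorithm which maintains all posterior probabilities to a fixed relative error, on every sequence, with $O((\log t)^{d+1})$ bits.

2. We give a second algorithm, with $O(\kappa(t)^d\log t)$ bits, whose total variation error tends to zero. It requires a nondegenerate best model, unique up to relabelling, and convergence of the normalized log-likelihood at a monotone rate $t^{-1/\kappa(t)}$, with $\kappa\geq3$ nondecreasing.

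3. We prove that the second bound is optimal up to a constant factor whenever $\kappa$ is unbounded, and that the first cannot be replaced by $o((\log t)^{d+1})$. The lower bounds cover randomized algorithms with unlimited computing time, even those which only report one model of nearly maximal likelihood.

The question comes from Kehagias [16]. He adapted the Partition Algorithm of Lainiotis [19] to countable families of HMM's and studied its convergence, for ergodic sources, to the models of least cross entropy. That algorithm runs one forward filter per model, so an infinite family has to be truncated. Convergence under misspecification has since been established in much wider settings [9, 22]. Our concern is the cost of the recursion.

Recursive maximum likelihood and online EM [20, 6] carry a state of fixed dimension and produce point estimates. Particle methods such as [7] aim to learn the limiting parameter. Chopin, Jacob and Papaspiliopoulos [8] suggested that constant error at constant cost may be unattainable for the joint posterior of states and parameters. The idea of storing a polynomial approximation of the log-likelihood appears in [10, 15], and both our algorithms use it. The exponent $d+1$ has the form familiar from the metric entropy of analytic functions [17].

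Memory bounds are known for tests between two simple hypotheses [14], for approximate sufficient statistics of correctly specified independent samples [13], and for prediction and generation with a fixed two-state HMM [11]. We know of no earlier lower bound of higher order than $\log t$ for the problem considered here. The main difficulty is to show that HMM log-likelihoods are as varied as general analytic functions of $d$ variables.

Section 2 fixes notation and Section 3 describes the algorithms. Section 4 states the theorems, Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Fix $K,L\ge2$, $0<\beta<1/K$ and $0<\gamma<1/L$. A model is a pair $\theta=(P,Q)$ of a $K\times K$ transition matrix and a $K\times L$ emission matrix. Let $\Gamma$ be the set of models with all $P_{xz}\ge\beta$ and all $Q_{xa}\ge\gamma$, as in conditions B1–B4 of [16]. It is a convex polytope of dimension $D=K(K-1)+K(L-1)$.

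A *relabelling* permutes the hidden states. We write $[\theta]$ and $[E]$ for the set of all relabellings of a model or of a set of models.

Put $M_a=P\,\mathrm{diag}(Q_{1a},\dots,Q_{Ka})$, and $M_w=M_{w_1}\cdots M_{w_n}$ for a word $w$. With a uniform initial state, the log-likelihood is
$$\ell(w;\theta)=\log\big(K^{-1}\mathbf 1^{T}M_w\mathbf 1\big),\qquad \ell_t(\theta)=\ell(y_1\dots y_t;\theta).\tag{1}$$
It is invariant under relabelling. A prior $\Pi$ on $\Gamma$ has posterior $\Pi_t\propto e^{\ell_t}\Pi$.

For a stationary ergodic source, $\ell_t(\theta)/t$ converges almost surely to a constant $\Lambda(\theta)$. The maximizers of $\Lambda$ are the models of least cross entropy.

A *recursive algorithm with memory $g(t)$* has at time $t$ a state $\sigma_t$ taking at most $2^{g(t)}$ values. This state is a measurable function of $\sigma_{t-1}$, $y_t$, $t$ and a random seed independent of the source. From $\sigma_t$, $t$ and the seed, the algorithm reports a probability measure $\tilde\Pi_t$ on $\Gamma$. A classifier which names one model reports a point mass. We do not charge for the seed or for computation between observations.

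Most of the log-likelihood depends on fewer than $D$ parameters. Let $G$ be the diagonal matrix whose entries are the first row of $M_1$, and define
$$c_a=P_{11}Q_{1a},\qquad A=c_1^{-1}GM_1G^{-1},\qquad q_{az}=\frac{Q_{za}Q_{11}}{Q_{z1}Q_{1a}}.$$
With $\Delta_a=\mathrm{diag}(q_{a1},\dots,q_{aK})$ and $A_a=A\Delta_a$ we have
$$M_a=c_aG^{-1}A_aG.\tag{2}$$
The first row of $A$ consists of ones, $\Delta_1=I$, and $q_{a1}=1$. The remaining entries of $A$ and of the $\Delta_a$ form the *reduced parameter* $\xi=\xi(\theta)$, of dimension
$$d=K(K-1)+(K-1)(L-1)=(K-1)(K+L-1).$$

The map $\theta\mapsto(\xi,Q_{12},\dots,Q_{1L})$ is a smooth change of coordinates. Indeed, row $z$ of $Q$ is proportional to $(q_{az}Q_{1a})_a$. The matrix $P$ is then recovered smoothly from $A\,\mathrm{diag}(Q_{11},\dots,Q_{K1})^{-1}$ and its Perron root and vector.

Put $\bar\ell(w;\xi)=\log(K^{-1}\mathbf 1^TA_w\mathbf 1)$, and let $N_a(w)$ count the letter $a$ in $w$. Define the *end term* $\omega$ by
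$$\ell(w;\theta)=\sum_aN_a(w)\log c_a+\bar\ell(w;\xi)+\omega(w;\theta).\tag{3}$$

The positive constants $c$, $C$ and $\rho<1$ may change from line to line. Constants in almost sure $O(\cdot)$ statements may depend on the sample path.

## 3 The Classification Algorithms

Fix an accuracy $0<\delta\le1/2$ and a large constant $C_0$, and put $n_s=\lceil C_0\log(2s/\delta)\rceil$. Let $W_s$ consist of the last $\min(s,n_s)$ observations at time $s$, and let $W_s^-$ be $W_s$ without its last letter. Define
$$g_s(\xi)=\bar\ell(W_s;\xi)-\bar\ell(W_s^-;\xi).$$
By Lemma 6 there is an $r>0$ such that all the $g_s$ are holomorphic and uniformly bounded on the polydisc of radius $2r$ about any point of $\xi(\Gamma)$. Cover $\xi(\Gamma)$ by finitely many cubes of half-side $r$ with centres in $\xi(\Gamma)$.

**Algorithm I**

1. Store the letter counts, the first $n_1$ observations and the window $W_s$.
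2. For each cube, keep a polynomial in the variables $(\xi-\text{centre})/r$. At time $s$ add to it the Taylor polynomial of $g_s$ of degree less than $n_s$ in each variable, with coefficients rounded to multiples of $2^{-n_s}$.
3. Define $\tilde\ell_t$ by (3). Replace $\bar\ell$ by the stored polynomial, and evaluate $\omega$ on a word with the correct first and last $n_1$ letters (on the whole record if $t\le n_1$). Report $\tilde\Pi_t\propto e^{\tilde\ell_t}\Pi$.

The second algorithm expands only near the best model. Call $\kappa:[2,\infty)\to[3,\infty)$ a *rate index* if it is nondecreasing and
$$\epsilon(t)=t^{-1/\kappa(t)}$$
is nonincreasing with limit zero. Epoch $j$ is the time interval $(2^j,2^{j+1}]$. Put $\delta_j=\epsilon(2^j)^{1/(D+1)}$, and use the windows for $\delta=1/2$. In finitely many initial epochs, the choices below may be made arbitrarily.

**Algorithm II**

1. Store the letter counts and the window.
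2. In epoch $j$, take a $\delta_j$-net of $\Gamma$ with $O(\delta_j^{-D})$ points. Divide the epoch into nearly equal pieces, one for each point. Score each point by its log-likelihood on its own piece, computed to within 1 and divided by the length of the piece. Let $\theta_j$ be the winner, relabelled to be as close as possible to $\theta_{j-1}$.
3. Keep one polynomial in $\xi$. At each time $s$ of epoch $j+1$, add to it the Taylor polynomial of $g_s$ at $\xi(\theta_j)$ of total degree $\lceil16(D+1)\kappa(2^j)\rceil$. Round its coefficients to dyadic numbers, changing its values on $\xi(\Gamma)$ by at most $s^{-2}$.
4. For $t$ in epoch $j+1$, let $U_t=\{\theta\in\Gamma:|\theta-\theta_j|\le\delta_j^{1/4}\}$. Define $\tilde\ell_t$ on $U_t$ by (3), with the stored polynomial for $\bar\ell$ and with $\omega$ omitted. Extend it to $[U_t]$ by relabelling, with a fixed rule for overlaps. Report the measure proportional to $e^{\tilde\ell_t}\Pi$ on $[U_t]$.

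## 4 Memory of Recursive Classification

We use the following assumptions. Group A is that of [16].

**A** The source $\{Y_t\}$ satisfies:

- **A1** It is stationary and ergodic.
- **A2** It takes values in $\{1,\dots,L\}$.
- **A3** For some $\alpha>0$, every conditional probability $p(y_t\mid y_1\dots y_{t-1})$ is at least $\alpha$.

**B** There are $c,C>0$ such that the prior gives mass at least $cr^C$ to every ball of radius $r\le1$ centred in $\Gamma$.

**C** For a given rate index $\kappa$:

- **C1** Almost surely, $\sup_\Gamma|\ell_t/t-\Lambda|=O(\epsilon(t))$.
- **C2** For some $\theta_*$ and $c>0$, we have $\Lambda(\theta_*)-\Lambda(\theta)\ge c\,\mathrm{dist}(\theta,[\theta_*])^2$ on $\Gamma$.

The uniform prior satisfies B. So does the countable family of rational models, weighted in proportion to (least common denominator)$^{-D-2}$.

**Theorem 1** *Algorithm I has memory $O((\log(2t/\delta))^{d+1})$. For every observation sequence and every $t$, it satisfies $\sup_\Gamma|\tilde\ell_t-\ell_t|\le\delta$. Hence $e^{-2\delta}\le d\tilde\Pi_t/d\Pi_t\le e^{2\delta}$ for every prior.*

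**Theorem 2** *Algorithm II has memory $O(\kappa(t)^d\log t)$. Under A1, A2, B, C1 and C2, the total variation distance $\|\tilde\Pi_t-\Pi_t\|$ tends to zero almost surely.*

For the converse, fix $0<b\le1/2$ and define the set of nearly best fitting models
$$\mathcal G_t=\{\theta\in\Gamma:\ \ell_t(\theta)\ge\max_\Gamma\ell_t-t^{1-b}\}.$$

**Theorem 3** *There are a model $\theta_0\in\Gamma$ and a constant $c_0>0$, depending only on $K,L,\beta,\gamma,b$, with the following property. For every unbounded rate index $\kappa$ and every $\delta>0$ there is a source $Y$ such that:*

1. *$Y$ satisfies A1–A3, C1 and C2.*
2. *$Y$ has a stationary coupling with the output $Y^0$ of $\theta_0$ in which $\mathrm{Prob}(Y_t\ne Y_t^0)\le\delta$.*
3. *Every recursive algorithm whose memory is at most $c_0\kappa(t)^d\log t$ for all large $t$ satisfies*
$$\liminf_{t\to\infty}\tilde\Pi_t(\mathcal G_t)=0\quad\text{almost surely.}\tag{4}$$

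*For such an algorithm and any prior satisfying B, $\limsup_t\|\tilde\Pi_t-\Pi_t\|=1$ almost surely.*

**Corollary 4** *Let $g(t)=o((\log t)^{d+1})$. There is a source satisfying A1–A3, as close to $Y^0$ as we wish, on which (4) holds for every recursive algorithm with memory $g$.*

**Remark:** The source is chosen before the algorithm, so knowing its law does not help. For a classifier which names one model, (4) says that infinitely often its choice has likelihood below the maximum by a factor greater than $\exp(t^{1-b})$.

**Remark:** Under B, a fixed number of registers of $O(\log t)$ bits can follow the posterior for all sources satisfying A and C if and only if $\kappa$ is bounded, that is, if and only if the prescribed rate is polynomial. The negative half applies to any rule for pruning, resampling or moving a finite bank of models.

**Remark:** Converging to the best model is cheaper than following the posterior. Under C, step 2 of Algorithm II converges to a point of $[\theta_*]$ with $O(\log t)$ bits.

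**Remark:** The proof of Theorem 3 has two parts. A short stretch of data can add a multiple of an arbitrary polynomial in $\xi$ to the log-likelihood. A second stretch can then move the best fitting model to a location unknown in advance. To respond correctly, the algorithm must have remembered the polynomial.

## 5 Examples

For two states and two symbols, $D=4$ and $d=3$. The theorems give the following orders of memory, for large $t$.

| Rate $\epsilon(t)$ | Memory in bits |
|---|---|
| $t^{-a}$, $0<a\le1/3$ | $O(\log t)$ |
| $\exp(-\sqrt{\log t})$ | $\Theta((\log t)^{5/2})$ |
| $1/\log t$ | $\Theta((\log t)^4/(\log\log t)^3)$ |
| none assumed | $O((\log t)^4)$, and not $o((\log t)^4)$ |

One phoneme model in [16] has $K=12$ and $L=16$. The full family of that size has $d=297$, so at that size our results describe an asymptotic limit and give no practical method.

Analyticity and a large number of parameters do not by themselves force such exponents. For fully observed Markov chains, the first and last symbols and the transition counts give the exact posterior with $O(\log t)$ bits, whatever the number of states.

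## 6 Conclusions

For HMM's of fixed size with probabilities bounded below, under assumptions A, B and C, following the posterior takes $\Theta(\kappa(t)^d\log t)$ bits when $\kappa$ is unbounded, and $O(\log t)$ bits when it is bounded. With no rate assumed, the threshold is $(\log t)^{d+1}$. The lower bounds concern failure at infinitely many times on specially constructed sources, which can be arbitrarily close to a model in the family. We have not determined the leading constants.

## A Appendix: Proof of Theorems

For a pair $v=(v^+,v^-)$ of words of equal length, define the *swap effect*
$$\mathsf S_v(\theta)=\ell(uv^+u';\theta)-\ell(uv^-u';\theta).$$
Every statement about $\mathsf S_v$ is meant for all surrounding words $u,u'$.

Put $I_n=\{0,\dots,n-1\}^d$. Given $\xi_0=\xi(\theta_0)$, let $\mathcal P$ be the set of real polynomials in $\xi-\xi_0$ whose coefficients have absolute sum at most 1. The lower bound rests on the following lemma.

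**Lemma 5** *There are a model $\theta_0$, a closed ball $B$ centred at $\theta_0$ in the interior of $\Gamma$, and a constant $C_1$, with the following properties.*

*(a) For every $n\ge1$ there are an integer $N\le e^{C_1n}$, pairs $v_k$ ($k\in I_n$) of a common length $h\le C_1n$, functions $\phi_k$, and a map $a:\mathcal P\to\{1,\dots,N\}^{I_n}$, such that on $B$*
$$|\phi_k|\le1,\qquad|\mathsf S_{v_k}-\phi_k|\le\frac{e^{-n}}{n^dN},\tag{5}$$
$$\Big|\sum_k\big(a_k(f)-a_k(f')\big)\phi_k-(f-f')(\xi)\Big|\le e^{-n}\qquad(f,f'\in\mathcal P).\tag{6}$$

*(b) There are pairs $z_1,\dots,z_D$ of a common length and a basis $e_1,\dots,e_D$ of $\mathbb R^D$ such that $\|\nabla\mathsf S_{z_i}-e_i\|_*\le1/2$ on $B$. Here $\|\sum x_ie_i\|_*=\sum|x_i|$.*

*(c) Let $\Lambda^0$ be the function $\Lambda$ of the source $\theta_0$. It is maximized over $\Gamma$ exactly on $[\theta_0]$, and its Hessian is negative definite on $B$.*

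We prove Lemma 5 after three auxiliary lemmas. The first is of a standard kind; compare [21, 12].

**Lemma 6** *All the functions $\ell(w;\cdot)$ and $\bar\ell(w;\cdot)$ are holomorphic on fixed complex neighbourhoods of $\Gamma$ and $\xi(\Gamma)$ respectively.*

*(a) On these neighbourhoods, the increment $\ell(wa)-\ell(w)$ is bounded by $C$, and it changes by at most $C\rho^n$ if $w$ is replaced by its last $n$ letters. The same holds for $\bar\ell$.*

*(b) On the neighbourhood of $\Gamma$, $|\ell(w)|\le C|w|$ and $|\ell(uv)-\ell(u)-\ell(v)|\le C$. On $\Gamma$ these bounds also hold for derivatives of each fixed order.*

*(c) If $w,w'$ share their first $n$ and last $n$ letters, then $|\omega(w)-\omega(w')|\le C\rho^n$ on $\Gamma$.*

**Proof:** Let $\mathcal M$ be any compact set of positive $K\times K$ matrices. Give $\mathbb C^K/\mathbb C\mathbf 1$ the norm $\max_{x,z}|v_x-v_z|$, and define
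$$F_W(v)_z=\log\sum_xe^{v_x}W_{xz}.$$
For real $v$ and $W\in\mathcal M$, the image lies in a fixed closed real ball $V$ about 0. For $v\in V$, the derivative of $F_W$ is a stochastic matrix with entries bounded below, so its norm is at most some $\rho_1<1$.

Fix $\rho\in(\rho_1,1)$. Let $V'$ be the complex $\eta$-neighbourhood of $V$, which is convex. For small $\eta$, and complex $W$ close enough to $\mathcal M$, the map $F_W$ is holomorphic on $V'$ and its derivative has norm at most $\rho$. If $W$ is within $\eta'$ of $\mathcal M$, then $F_W(V')$ lies within $\rho\eta+C\eta'$ of $V$. So for small $\eta'$, all these maps are $\rho$-contractions of $V'$ into itself.

The last increment of $\log(\mathbf 1^TW_1\cdots W_s\mathbf 1)$ is
$$\log\frac{\sum_{x,z}e^{v_x}(W_s)_{xz}}{\sum_xe^{v_x}},\qquad v=F_{W_{s-1}}\circ\dots\circ F_{W_1}(0).$$
For small $\eta,\eta'$ this expression is holomorphic, bounded and Lipschitz in $v\in V'$. This gives (a). Summation and Cauchy's estimates give (b).

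By (2), $\omega(w)$ is the change in $\bar\ell(w)$ when the first factor is multiplied on the left by $G^{-1}$ and the last on the right by $G$. Include these modified factors in $\mathcal M$. For $s<|w|$, the change in the $s$-th increment is $O(\rho^s)$ and depends only on the first $s$ letters. The change in the last increment is determined within $C\rho^n$ by the last $n$ letters. This gives (c). •

Let $\mathcal O$ be the set of interior points of $\Gamma$ at which $P$ is invertible, all $2\times2$ minors of $P$ are positive, and $q_{21}<\dots<q_{2K}$. It is open. It is nonempty, as we see by taking $P_{xz}\propto e^{sxz}$ and $Q_{xa}\propto e^{sxa}$ with $s>0$ small.

**Lemma 7** *If $\theta\in\mathcal O$ and $\theta'\in\Gamma$ generate the same stationary process, then $\theta'\in[\theta]$.*

**Proof:** The algebra generated by the $M_a$ contains $M_1^{-1}M_2$, which is diagonal with distinct entries. It also contains the positive matrix $M_1$, so it is the full matrix algebra. Hence the representation $w\mapsto\pi M_w\mathbf 1$, with $\pi$ the stationary distribution, is minimal.

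Two minimal linear representations of the same function on words are similar [2]. So $M_a'=S^{-1}M_aS$ for some $S$ with $S\mathbf 1=\mathbf 1$. Since $S^{-1}M_1^{-1}M_2S$ is diagonal, $S$ has one nonzero entry in each row and column. It is therefore a permutation matrix. •

Let $\wedge^2W$ denote the matrix of $2\times2$ minors of $W$, and let $\lambda$ denote the Perron root. On $\mathcal O$, both $A_w$ and $\wedge^2A_w$ are positive for every nonempty word $w$. Thus
$$r_w(\xi)=\lambda(\wedge^2A_w)/\lambda(A_w)^2\in(0,1)$$
is real analytic. It is the ratio of the second eigenvalue of $A_w$ to the first. The next lemma is related to infinitesimal rigidity results for marked length spectra; see [4].

**Lemma 8** *At some point of $\xi(\mathcal O)$ there are words $w_1,\dots,w_d$ for which $r_{w_1},\dots,r_{w_d}$ are local coordinates.*

**Proof:** Choose the point so that no nontrivial product of integer powers of $q_{22},\dots,q_{2K}$ equals 1. Suppose that a tangent vector $\dot\xi$ annihilates every $r_w$. We must show that $\dot\xi=0$. We use basic facts on linear algebraic groups [3].

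Let $\iota^2=0$, and regard $\tilde A_a=A_a+\iota\dot A_a$ as elements of the connected complex algebraic group $GL_K(\mathbb C[\iota])$. Let $\mathbf H$ be the Zariski closure of the set of all invertible scalar multiples of products of the $\tilde A_a$. It is a closed subsemigroup, hence a subgroup. Let $\mathfrak h$ be its Lie algebra.

*The subgroup $\mathbf H$ is proper.* Given $W+\iota\dot W$, where $W$ has distinct eigenvalues, let $\mu_1,\dots,\mu_K$ be their logarithmic derivatives in the direction $\dot W$. Multiply $\prod_{i\ne j}(\mu_i-\mu_j)$ by a high power of the discriminant of $W$. The result is a nonzero regular function on the group which vanishes wherever the discriminant does. Its zero set is invariant under scalars. That set contains every $\tilde A_w$, because $\dot r_w=0$, so it contains $\mathbf H$.

*The projection of $\mathfrak h$ modulo $\iota$ is all of $\mathfrak{gl}_K$.* The factorization
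$$\tilde A_1^{-1}\tilde A_a=\Delta_a\,(I+\iota\Delta_a^{-1}\dot\Delta_a)$$
is a Jordan decomposition. Hence $\Delta_a\in\mathbf H$ and $\iota\Delta_a^{-1}\dot\Delta_a\in\mathfrak h$. By our choice of point, $\Delta_2$ and the complex scalars generate a Zariski dense subgroup of the diagonal torus. So $\mathfrak h$ contains all complex diagonal matrices, and its projection is spanned by matrix units $E_{xz}$. The projection contains each $AE_{jj}A^{-1}$. The $(x,z)$ entry of this matrix is $A_{xj}(A^{-1})_{jz}$, which is nonzero for some $j$. So the projection contains every matrix unit.

It follows that $\{X:\iota X\in\mathfrak h\}$ is an ideal of $\mathfrak{gl}_K$. It contains the scalars and is proper, so it consists of the scalars. Thus $\Delta_a^{-1}\dot\Delta_a$ is scalar. Its first entry is zero, so $\dot\Delta_a=0$.

For every $X$ there is now a unique traceless $\partial X$ with $X+\iota\,\partial X\in\mathfrak h$. The map $\partial$ is a derivation and $\partial I=0$. Derivations of $\mathfrak{sl}_K$ are inner, so $\partial X=[Z,X]$ for some $Z$. Since $\partial$ vanishes on diagonal matrices, $Z$ is diagonal.

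Invariance of $\mathfrak h$ under conjugation by $\tilde A_1$ shows that $\dot AA^{-1}+AZA^{-1}-Z$ commutes with every matrix. Hence $\dot A=ZA-AZ+sA$ for a scalar $s$. The first row gives $0=Z_{11}-Z_{zz}+s$ for every $z$. So $s=0$, $Z$ is scalar, and $\dot A=0$. •

**Proof of Lemma 5.** Let $\mathcal O'\subset\mathcal O$ be a nonempty open set on which $r_i=r_{w_i}$, $1\le i\le d$, are coordinates for $\xi$. We shrink $B$ as needed during the proof.

*Part (b).* For a nonempty word $w$ put $\Lambda_w=\lim_j\ell(w^j)/(j|w|)$. Lemma 6(b) gives
$$\ell(w^j)=j|w|\Lambda_w+O(1)\tag{7}$$
uniformly in $w$ and $j\ge1$, and likewise for gradients. Put $f_w=\Lambda_w-\Lambda_1$, where the subscript 1 denotes the one-letter word.

We claim that the gradients of the $f_w$ span $\mathbb R^D$ at some $\theta_0\in\mathcal O'$. If not, take a point where their rank is largest. By the constant rank theorem there is a curve through it along which every $f_w$ is constant. For two points $\theta,\theta'$ of the curve, (7) gives
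$$\ell(w;\theta)-\ell(w;\theta')=s|w|+O(1)$$
with $s$ independent of $w$. Both likelihoods sum to 1 over words of each length, so $s=0$. The two stationary ergodic processes are then mutually absolutely continuous, hence equal. This contradicts Lemma 7.

Choose words $u_1,\dots,u_D$ for which the $\nabla f_{u_i}(\theta_0)$ form a basis, and a large common multiple $h_0$ of their lengths. Put
$$z_i^+=u_i^{h_0/|u_i|},\qquad z_i^-=1^{h_0},\qquad e_i=h_0\nabla f_{u_i}(\theta_0).$$
Then $\nabla\mathsf S_{z_i}=h_0\nabla f_{u_i}+O(1)$. This proves (b) for large $h_0$ and small $B$.

*Part (c).* For positive HMM's, the maximizers of $\Lambda^0$ are exactly the models which generate the same stationary process as $\theta_0$ [1]. By Lemma 7 they form $[\theta_0]$.

Generate data from $\theta_0$ with a uniform initial state. Let $\partial$ denote differentiation at $\theta_0$ in a direction $v\ne0$. The information identity and the uniform analyticity in Lemma 6 give
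$$-\partial^2\Lambda^0=\lim_t t^{-1}\mathrm{Var}(\partial\ell_t).$$
Choose $i$ to maximize $|v\cdot e_i|$. By (b), $\partial\mathsf S_{z_i}$ has a fixed sign and modulus at least $|v\cdot e_i|/2$.

Given the hidden path, successive blocks of length $h_0$ are independent and take each value with probability at least $\gamma^{h_0}$. We may therefore generate each block, with probability $\gamma^{h_0}$, by a fair coin choosing between $z_i^+$ and $z_i^-$. Condition on everything except these coins. Bessel's inequality bounds the conditional variance below by $|v\cdot e_i|^2/16$ times the number of coins. So $\mathrm{Var}(\partial\ell_t)\ge ct$ for large $t$, and (c) follows.

*Part (a).* Let $u_*$ and $v_*$ be positive left and right Perron vectors of $A$, with $u_*v_*=1$. Put $\chi(w)=u_*A_wv_*$ and
$$\phi(x)=\log\frac{\chi(1x1)\,\chi(2x2)}{\chi(1x2)\,\chi(2x1)}.$$
For $l'\ge l$ consider the pair
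$$v^+=1^l\,(1x1)\,1^l\,(2x2)\,1^{l'},\qquad v^-=1^l\,(1x2)\,1^l\,(2x1)\,1^{l'}.$$
The two words have the same letter counts. Entry by entry, $A^l=\lambda(A)^lv_*u_*(1+O(\rho^l))$. All other factors are nonnegative, so substituting this in the three runs of 1's gives
$$\mathsf S_v=\phi(x)+O(\rho^l),\tag{8}$$
uniformly in $x$.

Let $J$ be a large integer, to be fixed below. For $k\in I_n$ put
$$x_k=w_1^{Jn+k_1}\cdots w_d^{Jn+k_d},\qquad\phi_k=\phi(x_k).$$
The matrix $(\chi(axa'))_{a,a'\in\{1,2\}}$ equals $XA_xX'$. Here $X$ has rows $u_*A$ and $u_*A\Delta_2$, and $X'$ has columns $Av_*$ and $A\Delta_2v_*$. The $2\times2$ minors of $X$ and $X'$ are positive, by the definition of $\mathcal O$.

By the Cauchy–Binet formula, the determinant is $(\wedge^2X)(\wedge^2A_x)(\wedge^2X')$. Apply the Perron–Frobenius theorem to the powers of each $A_{w_i}$ and each $\wedge^2A_{w_i}$, and use $\log(1+s)=s(1+O(s))$. On a fixed real neighbourhood of $\xi_0$ we obtain
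$$\phi_k=\psi\,R^{Jn}\,r_1^{k_1}\cdots r_d^{k_d}\,\big(1+O(\rho^{Jn})\big),\qquad R=r_1\cdots r_d.\tag{9}$$
The function $\psi$ is positive, real analytic, and independent of $J,n,k$.

Use $r=(r_1,\dots,r_d)$ as coordinates, and put $R_0=R(\xi_0)$. Until $J$ is fixed, $C$ does not depend on it. On the complex polydisc of radius $1/J$ about $r(\xi_0)$ we have $|R/R_0|^{\pm Jn}\le e^{Cn}$. For $f\in\mathcal P$, the function $f/(\psi R^{Jn})$ is therefore bounded there by $R_0^{-Jn}e^{Cn}$.

Let $p$ be its Taylor polynomial at $r(\xi_0)$ of degree less than $n$ in each variable. Write $p=\sum_{k\in I_n}\alpha_kr^k$. Cauchy's estimates give
$$\sum_k|\alpha_k|\le R_0^{-Jn}e^{Cn}(2J)^{dn}.$$
By (9), at real points of the polydisc,
$$\Big|\sum_k\alpha_k\phi_k-\psi R^{Jn}p\Big|\le e^{Cn}(2J)^{dn}\rho^{Jn}.$$
Rounding the $\alpha_k$ to integers changes the sum by at most $Cn^d\rho^{Jn}$, since $R$ is bounded away from 1. Fix $J$ so that, for all $n\geq 1$, both errors are at most $e^{-n}/6$ and $|\phi_k|\le1$.

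On the smaller polydisc of radius $s/J$, with $s\le1/2$, the Taylor remainder gives $|\psi R^{Jn}p-f|\le e^{Cn}s^n$. This is at most $e^{-n}/6$ for a small fixed $s$. Shrink $B$ so that its image lies in this polydisc.

Adding a common integer to the rounded $\alpha_k$ gives $a(f)$, with $N\le e^{Cn}$, and (6) holds. Finally take $x=x_k$ in (8), with $l$ a large multiple of $n$, and choose $l'$ to equalize the lengths. This gives (5). •

From now on we also take $B$ so small that each coordinate of $\xi-\xi_0$ has modulus at most $1/2$ on it.

**Proof of Theorem 1.** We have $n_s\ge s$ for $s\le C_0$, and $n_{s+1}\le n_s+1$ for $s\geq C_0$. So the window can be updated recursively.

At time $s$, the window causes an error of at most $C\rho^{n_s}$, by Lemma 6(a). Taylor truncation causes at most $C2^{-n_s}$, and rounding at most $n_s^d2^{-n_s}$. For large $C_0$ their sum is at most $\delta/(4s^2)$. By Lemma 6(c), the error in the end term is at most $\delta/2$. The total error is at most $\delta$.

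The algorithm stores $O(n_t^d)$ coefficients of $O(n_t)$ bits each, and $O(n_t)$ further bits. •

Since $\ell_t$ is $Ct$-Lipschitz, assumption B, applied to a ball of radius $1/t$ about a maximizer, gives
$$\Pi_t\{\ell_t<\max\ell_t-u\}\le Ct^Ce^{-u}.\tag{10}$$

**Proof of Theorem 2.** Step 2 needs $O(\log t)$ bits, since each score is a rounded sum of windowed increments. The stored polynomial has degree $O(\kappa(t))$, and $\kappa(t)=O(\log t)$. It therefore has $O(\kappa(t)^d)$ coefficients, each of size $t^{O(1)}$ and precision $t^{-O(1)}$. This proves the memory bound.

The pieces of epoch $j$ have length at least $c2^j\delta_j^D$. By C1 and Lemma 6(b), each score is within $O(\delta_j)$ of the corresponding value of $\Lambda$. By C2, $\mathrm{dist}(\theta_j,[\theta_*])=O(\delta_j^{1/2})$. The relabelling rule then makes $\theta_j$ converge to one point of $[\theta_*]$.

For large $t$ in epoch $j+1$, every model outside $[U_t]$ has distance at least $\delta_j^{1/4}/2$ from $[\theta_*]$. By C1 and C2, its log-likelihood is below the maximum by at least $ct\delta_j^{1/2}\ge ct^{2/3}$. By (10), $\Pi_t([U_t])\to1$.

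For all large $i\le j$, the set $U_t$ lies within $3\delta_i^{1/4}$ of $\theta_i$. At a time $s$ of epoch $i+1$, the Taylor error on $U_t$ is therefore at most
$$C\big(\delta_i^{1/8}\big)^{16(D+1)\kappa(2^i)}=C4^{-i}=O(s^{-2}).$$
The window and rounding errors are also $O(s^{-2})$.

Thus, for any large fixed $s_0$, the difference $\ell_t-\tilde\ell_t$ on $U_t$ is the sum of three terms: the end term, a fixed continuous function coming from times $s\le s_0$, and an error $O(1/s_0)$. The end terms are equicontinuous by Lemma 6(c), and $U_t$ shrinks to a point. So the oscillation of $\ell_t-\tilde\ell_t$ on $[U_t]$ tends to zero. The theorem follows. •

For Theorem 3 we need a way to write information into random data while preserving A3.

Take pairs $v_k$, $k\in I$, of common length $h$, and a *code* $a\in\{1,\dots,N\}^I$. A *coded stretch* of length $S$ consists of $\lfloor S/h\rfloor$ independent blocks, followed by independent uniform letters. With probability $1-L^{-h}$, a block is uniformly distributed. Otherwise it receives a uniform label $(k,i)\in I\times\{1,\dots,N\}$. It then equals $v_k^+$ if $i\le a_k$, and $v_k^-$ if $i>a_k$. We call all the randomness other than the code the *noise*.

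Given the code, each value of a block has probability between $L^{-h}/2$ and $2L^{-h}$. So each letter has conditional probability at least $1/(4L)$ given the preceding ones.

Let $c_1,c_2$ be small positive constants, fixed below. For an integer $T$ and $0<\nu\le1/4$, put
$$S=\lfloor\nu T\rfloor,\quad n=\lfloor c_1\log T\rfloor,\quad m=\Big\lfloor\frac{c_2\log T}{\log(1/\nu)}\Big\rfloor,\quad N_0=\lceil T^{c_2}\rceil,\quad\eta=T^{-b/2}.$$
A *message* is a polynomial
$$f=\frac1{N_0m^d}\sum_{k\in I_m\setminus\{0\}}j_k(\xi-\xi_0)^k\in\mathcal P,\qquad j_k\in\{1,\dots,N_0\}.$$
A *query* is a vector $u\in\{1,\dots,\lceil1/\eta\rceil\}^D$.

A *$(T,\nu)$-test* draws $f$ and $u$ uniformly and independently, and emits two coded stretches of length $S$ with independent noise. The first uses the pairs and the code $a(f)$ of Lemma 5(a). The second uses the pairs of Lemma 5(b) and the code $u$. The next lemma follows the pattern of one-way communication lower bounds [18]. We write $B/2$ for the concentric ball of half the radius.

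**Lemma 9** *The constants $c_1,c_2$ can be chosen so that the following holds for all large $T$ and all $\nu\le1/4$ with $m\ge2$. Give a recursive algorithm any fixed word of length at most $T$, followed by a $(T,\nu)$-test ending at time $\tau$. Suppose that its memory after the first stretch is at most $\frac14c_2m^d\log T$. Then*
$$\mathbb E\,\tilde\Pi_\tau\big(\mathcal G_\tau\cap[B/2]\big)\le2\nu.$$

**Proof:** Use extra seed randomness to draw $\hat\theta$ from $\tilde\Pi_\tau$, and relabel it into $B/2$ when possible. Call the outcome a *success* if $\hat\theta\in\mathcal G_\tau\cap B/2$. We bound the probability of success.

*Step 1: constants and noise.* We require $c_2\le c_1$. Since $m\ge2$, we have $1/\nu\le T^{c_2/2}\le e^n$. Let $\mu$ be the expected number of occurrences of a given label in the first stretch. For a constant $C_2$ independent of $c_1,c_2$, both $T/\mu$ and $n^dN$ are at most $e^{C_2n}$. Fix $c_1\le1/10$ so small that
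$$e^{(C_2+1)n}\le T^{b/2}\le T^{1/4}.\tag{11}$$

A label in the second stretch has expected count at least $c\nu T\eta$. All expected counts thus exceed $T^{3/5}$. By Chernoff's bound, outside an event of probability less than $\nu/2$, every count is within a factor $1\pm T^{-1/4}$ of its mean.

Fix noise with this property, and fix the seed. Let $F_{f,u}=\ell_\tau/T$ for message $f$ and query $u$. Since $\tau\le2T$, its derivatives of each fixed order are bounded. A success is within $2\eta^2$ of the maximum of $F_{f,u}$, at a point of $B/2$. Hence it satisfies
$$|\nabla F_{f,u}(\hat\theta)|\le C\eta.\tag{12}$$

Suppose that two distinct messages $f,f'$ leave the algorithm in the same state. They then produce the same output $\hat\theta(u)$ for every query $u$. Suppose also that both succeed on a set $U$ containing at least a fraction $\nu^2/9$ of the queries. Steps 2 and 3 derive a contradiction.

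*Step 2: the outputs fill a set of substantial volume.* Changing $u$ to $u'$ swaps at least $c\nu T\eta|u_i-u_i'|$ blocks of type $i$, all in the same direction. By Lemma 5(b), on $B$,
$$|\nabla F_{f,u}-\nabla F_{f,u'}|\ge c\nu\eta\|u-u'\|_1.$$
For $u,u'\in U$, this and (12) give
$$\nu\eta\|u-u'\|_1\le C\big(|\hat\theta(u)-\hat\theta(u')|+\eta\big).$$
So a ball of radius $2\eta$ contains $\hat\theta(u)$ for at most $C\nu^{-D}$ queries in $U$.

Since $|U|\ge\nu^2\eta^{-D}/9$, at least $c\nu^{D+2}\eta^{-D}$ of these outputs are pairwise $2\eta$-separated. Let $E\subset B$ be the union of the balls of radius $\eta$ about them. It has volume at least $c\nu^{D+2}$. By (12),
$$|\nabla(F_{f,u}-F_{f',u})|\le C\eta\quad\text{on the ball about }\hat\theta(u).\tag{13}$$

*Step 3: the messages must coincide.* Changing $f'$ to $f$ swaps
$$\mu\,|a_k(f)-a_k(f')|\,\big(1+O(T^{-1/4})\big)$$
blocks of type $k$, all in the same direction. By (5), (6) and (11), for every $u$,
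$$\frac T\mu(F_{f,u}-F_{f',u})=(f-f')\circ\xi+\mathcal R,\qquad\sup_B|\mathcal R|\le Ce^{-n}.$$
The derivatives of $\mathcal R$ of any fixed order $j$ are $O(e^{C_2n})$. On $B$ we have the Landau–Kolmogorov inequality
$$\|\nabla\mathcal R\|_\infty\le C(j)\big(\|\mathcal R\|_\infty+\|\mathcal R\|_\infty^{1-1/j}\|\nabla^j\mathcal R\|_\infty^{1/j}\big).$$
With a fixed $j\ge2(C_2+1)$, it gives $|\nabla\mathcal R|\le Ce^{-n/2}$.

Recall that $\xi$ is part of a coordinate system on $B$. Using (13) and (11), we conclude that
$$|\nabla_\xi(f-f')|\le Ce^{-n/2}\quad\text{on }\xi(E).$$
By Fubini's theorem, $\xi(E)$ has $d$-dimensional volume at least $c\nu^{D+2}$.

We now use the Remez inequality of Brudnyi and Ganzburg [5]. If $p$ is a polynomial of total degree at most $j$, and $E'$ is a measurable subset of a convex body $V\subset\mathbb R^d$, then
$$\sup_V|p|\le\big(4d\,|V|/|E'|\big)^j\sup_{E'}|p|.$$
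Take $V=\xi_0+[-1,1]^d$, $E'=\xi(E)$ and $j=dm$. Expansion in Chebyshev polynomials bounds each coefficient of $p$, in powers of $\xi-\xi_0$, by $C^m\sup_V|p|$.

Some partial derivative of $f-f'$ has a coefficient of modulus at least $1/(N_0m^d)$. Hence, with $C_3$ independent of $c_2$,
$$T^{-2c_2}\le\frac1{N_0m^d}\le C\nu^{-C_3m}e^{-n/2}\le CT^{C_3c_2-c_1/2}.$$
Fix $c_2<c_1/(2C_3+4)$. For large $T$ this is a contradiction.

*Step 4: counting.* Call a message *good* if it succeeds on at least a fraction $\nu$ of the queries. Put $q=\lceil2/\nu\rceil\le3/\nu$. If $q$ good messages shared a state, their success sets would have a union of density at least
$$q\nu-\binom q2\frac{\nu^2}9>1.$$
So each state has fewer than $q$ good messages.

There are at most $T^{c_2m^d/4}$ states and at least $T^{c_2m^d/2}$ messages. Since $m^d\ge8$, the fraction of good messages is at most $(3/\nu)T^{-2c_2}\le3\nu^3\le\nu/2$. Adding the contributions of irregular noise, good messages and other messages gives $\nu/2+\nu/2+\nu=2\nu$. •

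**Proof of Theorem 3.** *Construction.* Let $T_k$ be the least integer with $\epsilon(T_k)\le2^{-k}$, for $k\ge k_0$, where $k_0$ is large. Monotonicity of $\kappa$ gives $\epsilon(t)/\epsilon(t')\le(t'/t)^{1/\kappa(t)}$ for $t\le t'$. Hence $\epsilon(T_k)\ge2^{-k-1}$, and
$$T_k\ge2^{k\kappa(T_k)},\qquad T_k/T_j\ge2^{(k-j-1)\kappa(T_j)}\quad(j<k).\tag{14}$$
Put $\nu_k=2^{-5k}$ and $S_k=\lfloor\nu_kT_k\rfloor$. The parameter $m$ of a $(T_k,\nu_k)$-test satisfies
$$m_k\ge\lfloor c_2\kappa(T_k)/5\rfloor\to\infty.\tag{15}$$

Start with the two-sided stationary output $Y^0$ of $\theta_0$. Independently at every integer time and for every level $k\ge k_0$, begin a fresh $(T_k,\nu_k)$-test with probability $2^k/T_k$. A given time is covered by level $k$ with probability at most $2^{1-4k}$, so almost surely it is covered by only finitely many tests.

If no test covers time $t$, put $Y_t=Y_t^0$. Otherwise let $Y_t$ be the letter of the covering test of highest level, choosing the most recently begun within that level.

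*Assumption A and closeness.* The process $Y$ is a stationary factor of the product of an i.i.d. process and a mixing Markov chain, so it is ergodic. Condition on all starting times and codes, and on all earlier letters of $Y^0$ and of every test. The next displayed letter then takes each value with probability at least $\min(\gamma,1/(4L))$. This proves A3. Also $\mathrm{Prob}(Y_t\ne Y_t^0)\le C2^{-4k_0}$, which is at most $\delta$ for large $k_0$.

*Assumption C2.* Changing one letter changes a log-likelihood by at most $\log(1/\gamma)$. So $\sup_\Gamma|\Lambda-\Lambda^0|\le C2^{-4k_0}$. Both functions have uniformly bounded derivatives of each order. By interpolation, their Hessians are uniformly close on $B$ when $k_0$ is large.

By Lemma 5(c), $\Lambda$ is then uniformly concave on $B$, and all its maximizers over $\Gamma$ lie in $[B/4]$. Thus C2 holds with some $\theta_*\in B/4$.

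*Assumption C1.* Put $V_t=\sup_\Gamma|\ell_t-t\Lambda|$. For large $k$, let $j=\lfloor k/2\rfloor$ and $l=\lfloor2^{-k}T_k\rfloor$. Let $Y'$ be the process built with the levels up to $j$ only. It differs from $Y$ at a given time with probability at most $C4^{-k}$.

The tests in $Y'$ have length at most $T_j$, and the underlying Markov chain mixes exponentially. By Lemma 6(a), the covariances of the log-likelihood increments of $Y'$ are bounded, and they decay exponentially beyond lag $T_j$. Thus
$$\mathrm{Var}\,\ell(Y_1'\dots Y_l';\theta)\le ClT_j.$$
By Lemma 6(b), the mean of this log-likelihood is within $C$ of $l$ times its limiting rate. Using a $4^{-k}$-net of $\Gamma$ and then returning to $Y$, we obtain
$$\mathbb E\,V_l/l\le C4^{-k}+C4^{kD}\sqrt{T_j/l}\le C4^{-k}.$$
The last inequality holds for large $k$ by (14), because $\kappa(T_j)\to\infty$.

Cut time into blocks of length $l$, and apply the maximal ergodic inequality to the stationary sequence of their deviations. Outside an event of probability $C2^{-k}$, every initial average of these deviations is at most $2^{-k}l$. Lemma 6(b) then gives, for all $t\ge T_k$,
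$$V_t\le2^{-k}t+Ct/l+Cl\le C2^{-k}t.$$
We have $\epsilon(t)>2^{-k-1}$ for integers $t<T_{k+1}$. So C1 follows from the Borel–Cantelli lemma.

*Failure of the algorithm.* Consider the first test of level $k$ that begins at a positive time, and let $\tau_k$ be its last time. Then $\tau_k\ge2S_k\to\infty$. Let $\mathcal E_k$ be the event that this test begins by time $T_k$ and is displayed in full. This event depends only on the starting times. By (14),
$$\mathrm{Prob}(\mathcal E_k^c)\le e^{-2^k}+\sum_{j\ge k}(2S_j+2S_k)\frac{2^j}{T_j}\le C2^{-4k}.$$

Condition on the starting times and on the data preceding the test. The content of the test is independent of both. On $\mathcal E_k$, its first stretch ends between times $S_k$ and $2T_k$.

Since $\epsilon$ is nonincreasing, $\kappa(2T_k)\le2\kappa(T_k)$. By (15), a sufficiently small $c_0$, depending only on $c_2$ and $d$, makes the memory hypothesis of Lemma 9 true for all large $k$. Therefore
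$$\sum_k\mathbb E\Big[\mathbf 1_{\mathcal E_k}\,\tilde\Pi_{\tau_k}\big(\mathcal G_{\tau_k}\cap[B/2]\big)\Big]<\infty.$$

Almost surely, $\mathcal E_k$ holds for all large $k$. By C1 and C2, also $\mathcal G_t\subset[B/2]$ for all large $t$. Hence $\tilde\Pi_{\tau_k}(\mathcal G_{\tau_k})\to0$ almost surely, which proves (4). Under B, (10) gives $\Pi_t(\mathcal G_t)\to1$, and the last assertion follows. •

**Proof of Corollary 4.** Extend $g$ to real arguments as a step function. Put $x=\log t$, and let $H(x)=(g(t)/x)^{1/d}$ for $x\ge1$ and $H(x)=0$ otherwise. Then $H(x)=o(x)$.

Let $\kappa$, as a function of $x\ge0$, be the least concave majorant of $3+\sqrt x+\sqrt{xH(x)}$. It is nondecreasing, unbounded and $o(x)$. By concavity, $x/\kappa$ is nondecreasing. So $\kappa$ defines an unbounded rate index, and $g(t)=o(\kappa^d\log t)$. Apply Theorem 3. •

## References

[1] L.E. Baum and T. Petrie, "Statistical inference for probabilistic functions of finite state Markov chains", *Ann. Math. Statist.*, Vol. 37, 1966.

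[2] J. Berstel and C. Reutenauer, *Noncommutative Rational Series with Applications*, Cambridge University Press, 2011.

[3] A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer, 1991.

[4] M. Bridgeman, R. Canary, F. Labourie and A. Sambarino, "The pressure metric for Anosov representations", *Geom. Funct. Anal.*, Vol. 25, 2015.

[5] Yu.A. Brudnyi and M.I. Ganzburg, "On an extremal problem for polynomials in n variables", *Math. USSR Izvestija*, Vol. 7, 1973.

[6] O. Cappé, "Online EM algorithm for hidden Markov models", *J. Comput. Graph. Statist.*, Vol. 20, 2011.

[7] Y. Chen, M. Gerber, C. Andrieu and R. Douc, "Self-organizing state-space models with artificial dynamics", arXiv:2409.08928, 2024.

[8] N. Chopin, P.E. Jacob and O. Papaspiliopoulos, "SMC²: an efficient algorithm for sequential analysis of state space models", *J. Roy. Statist. Soc. B*, Vol. 75, 2013.

[9] R. Douc and E. Moulines, "Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models", *Ann. Statist.*, Vol. 40, 2012.

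[10] Y.B. Erol, L. Li, B. Ramsundar and S. Russell, "The extended parameter filter", *Proc. Int. Conf. on Machine Learning*, 2013.

[11] P. Feng and C. Meng, "Recursive memory for prediction and generation", arXiv:2611.13760, 2026.

[12] G. Han and B. Marcus, "Analyticity of entropy rate of hidden Markov chains", *IEEE Trans. Inform. Theory*, Vol. 52, 2006.

[13] M. Hayashi and V.Y.F. Tan, "Minimum rates of approximate sufficient statistics", *IEEE Trans. Inform. Theory*, Vol. 64, 2018.

[14] M.E. Hellman and T.M. Cover, "Learning with finite memory", *Ann. Math. Statist.*, Vol. 41, 1970.

[15] J.H. Huggins, R.P. Adams and T. Broderick, "PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference", *Advances in Neural Information Processing Systems*, 2017.

[16] Ath. Kehagias, "Bayesian classification of Hidden Markov Models", *Mathematical and Computer Modelling*, Vol. 23, 1996, pp. 25–43.

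[17] A.N. Kolmogorov and V.M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces", *Uspekhi Mat. Nauk*, Vol. 14, 1959.

[18] I. Kremer, N. Nisan and D. Ron, "On randomized one-round communication complexity", *Computational Complexity*, Vol. 8, 1999.

[19] D.G. Lainiotis, "Optimal adaptive estimation: structure and parameter adaptation", *IEEE Trans. Automatic Control*, Vol. 16, 1971.

[20] F. LeGland and L. Mevel, "Recursive estimation in hidden Markov models", *Proc. IEEE Conf. on Decision and Control*, 1997.

[21] D. Ruelle, "Analyticity properties of the characteristic exponents of random matrix products", *Adv. Math.*, Vol. 32, 1979.

[22] C.R. Shalizi, "Dynamics of Bayesian updating with dependent data and misspecified models", *Electron. J. Statist.*, Vol. 3, 2009.
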